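\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\bdry}{bdry}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Lip}{Lip}

\title[Stability of Error Bounds: Elementary Proofs]{Elementary Proofs of the Characterizations of Stability of Error Bounds for Convex Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Wei, Th\'era and Yao that characterizes, by directional derivatives, the stability of global error bounds for a convex inequality. The proof rests on two estimates. One comes from the projection onto the solution set and gives sufficiency. The other exhibits a ball on which a linear perturbation is positive and gives necessity. We use no subdifferential, no variational principle and no earlier characterization of error bounds. The same two estimates yield the local theorem and both theorems on semi-infinite systems, all under the original hypotheses.
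\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to show that the known criteria for the stability of error bounds of convex inequalities in $\R^m$ follow from two elementary estimates. An error bound controls the distance to the solution set by a multiple of the constraint violation. Hoffman \cite{H} established such a bound for every consistent finite linear system. For convex systems, bounds under Slater-type conditions were obtained by Robinson \cite{Rob}, Mangasarian \cite{M}, and Lewis and Pang \cite{LP}, among others.

The constant in an error bound can blow up under arbitrarily small changes of the data. Conditions that rule this out were found by Luo and Tseng \cite{LT} and Az\'e and Corvellec \cite{AC1} in the linear case, and by Deng \cite{D} in the convex case. In 2010, Ngai, Kruger and Th\'era \cite{NKT,KNT} gave subdifferential criteria for stability, and in 2018 Kruger, L\'opez and Th\'era \cite{KLT} refined them into estimates for the radius of error bounds. In 2022, Wei, Th\'era and Yao \cite{WTY} expressed stability through the infimum of the directional derivative over the unit sphere. Their main result is the global theorem \cite[Theorem 10]{WTY}. It comes with a local counterpart \cite[Theorem 5]{WTY} and with versions of both for semi-infinite systems \cite[Theorems 13 and 15]{WTY}. The same authors later treated Banach spaces in \cite{WTY2,WTY3}.

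The proof of the global theorem in \cite{WTY} draws on a quoted three-part characterization of error bound moduli, on a formula linking directional derivatives to subdifferentials, and on an intermediate theorem proved by Ekeland's variational principle. Sharp minimizers are handled separately, and necessity takes two separate arguments. The proofs in \cite{WTY2,WTY3} follow the same plan, and \cite{WTY3} also derives the formulas for the moduli from Ekeland's principle.

We replace these tools by Lemmas \ref{lem:proj} and \ref{lem:tilt}, each proved in a few lines. The inequality behind Lemma \ref{lem:proj} is essentially Mangasarian's \cite{M}, and we obtain it from Robinson's convex combination with a Slater point \cite{Rob}. Applied once to the perturbed function and once to the original one, it gives sufficiency whatever the sign of the directional derivative. The linear perturbation in Lemma \ref{lem:tilt} is of the kind used in \cite{KLT,WTY}. Those papers go on to locate a point of small slope by Ekeland's principle and to convert this information into a bound on the modulus. We estimate the distance to the perturbed solution set directly, and this one computation covers every necessity statement.

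Section 2 fixes the notation and proves the two lemmas. Section 3 treats a single inequality, first locally (Theorem \ref{th:loc}) and then globally (Theorem \ref{th:glob}); the proof of Theorem \ref{th:glob} depends on Section 2 alone. Section 4 deduces the results for semi-infinite systems (Theorems \ref{th:sloc} and \ref{th:sglob}), and Section 5 concludes.

\section{Preliminaries}

The space $\R^m$ carries the Euclidean norm, and $\Gamma_0(\R^m)$ is the class of proper lower semicontinuous convex functions $f:\R^m\to\R\cup\{+\infty\}$. We write $\bdry(D)$ for the boundary of a set $D$ and $d(x,D)$ for the distance from $x$ to $D$, with $\inf\emptyset=+\infty$. If $D$ is nonempty, closed and convex, then every $x$ has a nearest point $p\in D$, called its projection, and
\begin{equation}\label{eq:proj}
\langle x-p,w-p\rangle\le 0\quad\text{for all } w\in D.
\end{equation}

For $f\in\Gamma_0(\R^m)$, the set $S_f:=\{x: f(x)\le 0\}$ is closed and convex. Difference quotients of $f$ are monotone \cite[Theorem 23.1]{Roc}, so the directional derivative at $x\in\dom(f)$ is
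\[
f'(x,h)=\lim_{t\to0^+}\frac{f(x+th)-f(x)}{t}=\inf_{t>0}\frac{f(x+th)-f(x)}{t}.
\]
Its infimum over the unit sphere is therefore an infimum of slopes of chords (cf.\ \cite[Proposition 3.1]{AC2}):
\begin{equation}\label{eq:beta}
\beta_f(x):=\inf_{\|h\|=1}f'(x,h)=\inf_{y\ne x}\frac{f(y)-f(x)}{\|y-x\|}\in[-\infty,+\infty].
\end{equation}

We measure a perturbation $g\in\Gamma_0(\R^m)$ of $f$ either by the Lipschitz constant $\Lip(f-g)$ or, at a point $x\in\dom(f)$, by the condition
\begin{equation}\label{eq:pert}
\limsup_{y\to x}\frac{|(f-g)(y)-(f-g)(x)|}{\|y-x\|}\le\varepsilon.
\end{equation}
For extended-valued functions, it is understood that the two domains coincide (near $x$, in the case of \eqref{eq:pert}) and that $f-g$ is considered on the common domain. Clearly $\Lip(f-g)<\varepsilon$ implies \eqref{eq:pert} at every $x\in\dom(f)$. In turn, \eqref{eq:pert} gives $f'(x,h)-\varepsilon\le g'(x,h)\le f'(x,h)+\varepsilon$ for all unit vectors $h$, and hence
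\begin{equation}\label{eq:comp}
|\beta_g(x)|\ge|\beta_f(x)|-\varepsilon.
\end{equation}

The first of our two lemmas produces error bounds.

\begin{lemm}\label{lem:proj}
Let $f\in\Gamma_0(\R^m)$, $S_f\neq\emptyset$ and $0<f(x)<+\infty$. Let $p\in\bdry(S_f)$ be the projection of $x$ onto $S_f$, and put $s:=f(x)/d(x,S_f)$. Then
\begin{equation}\label{eq:cone}
f(y)\ge -s\|y-p\|\quad\text{for all } y\in\R^m.
\end{equation}
Moreover, $f(p)=0$ and $|\beta_f(p)|\le s\le|\beta_f(x)|$.
\end{lemm}

\begin{proof}
To prove \eqref{eq:cone}, we may assume $b:=-f(y)>0$. Put $a:=f(x)$. By convexity, $w:=(ay+bx)/(a+b)$ belongs to $S_f$, so \eqref{eq:proj} gives
\[
b\|x-p\|^2\le -a\langle x-p,y-p\rangle\le a\|x-p\|\,\|y-p\|.
\]
This is \eqref{eq:cone}. Taking $y=p$ in \eqref{eq:cone} shows that $f(p)=0$, and then \eqref{eq:cone} says that $\beta_f(p)\ge -s$. The chord from $p$ to $x$ has slope $s$, so $\beta_f(p)\le s$ and $\beta_f(x)\le -s$ by \eqref{eq:beta}.
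\end{proof}

The second lemma produces a small linear perturbation with a poor error bound.

\begin{lemm}\label{lem:tilt}
Let $f\in\Gamma_0(\R^m)$, $\bar x\in\R^m$, $\delta,r>0$, $\|h\|=1$ and $y:=\bar x+rh$. Suppose that
\begin{equation}\label{eq:flat}
f(y)\le\delta r\quad\text{and}\quad f(w)\ge-\delta(r+\|w-y\|)\ \text{ for all } w\in\R^m.
\end{equation}
Then $g:=f+3\delta\langle h,\cdot-\bar x\rangle$ satisfies $0<g(y)\le 8\delta\, d(y,S_g)$.
\end{lemm}

\begin{proof}
Since $\langle h,w-\bar x\rangle\ge r-\|w-y\|$, we have $g(w)\ge 2\delta r-4\delta\|w-y\|$ for all $w$. Thus $g$ is positive on the open ball with center $y$ and radius $r/2$, and so $0<g(y)\le4\delta r\le 8\delta\,d(y,S_g)$.
\end{proof}

\section{Stability of Error Bounds for a Single Convex Inequality}

This section proves the two stability theorems for the inequality $f(x)\le0$, where $f\in\Gamma_0(\R^m)$. Its \emph{global error bound modulus} $\tau_{\min}(f)$ is the infimum of all $\tau>0$ such that
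\begin{equation}\label{eq:eb}
d(x,S_f)\le\tau\max\{f(x),0\}
\end{equation}
holds for all $x\in\R^m$. For $\bar x\in S_f$, the \emph{local error bound modulus} $\tau_{\min}(f,\bar x)$ is the infimum of all $\tau>0$ such that \eqref{eq:eb} holds on some neighborhood of $\bar x$.

\subsection{Stability of Local Error Bounds}

We start with the local form of Lemma \ref{lem:proj} (cf.\ \cite[Proposition 3]{WTY}).

\begin{prop}\label{pr:loc}
Let $f\in\Gamma_0(\R^m)$, $\bar x\in S_f$ and $|\beta_f(\bar x)|>\sigma>0$. Then $\tau_{\min}(f,\bar x)\le1/\sigma$.
\end{prop}

\begin{proof}
Otherwise there are points $x_k\to\bar x$ with
\[
0<f(x_k)<\sigma d(x_k,S_f)\le\sigma\|x_k-\bar x\|.
\]
Their projections onto $S_f$ also tend to $\bar x$, so \eqref{eq:cone} gives in the limit $f(y)\ge-\sigma\|y-\bar x\|$ for all $y$. Hence $f(\bar x)=0$ and $\beta_f(\bar x)\ge-\sigma$. The chord from $\bar x$ to $x_1$ shows that $\beta_f(\bar x)<\sigma$. This contradicts $|\beta_f(\bar x)|>\sigma$.
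\end{proof}

\begin{theo}[{\cite[Theorem 5]{WTY}}]\label{th:loc}
For $f\in\Gamma_0(\R^m)$ and $\bar x$ with $f(\bar x)=0$, the conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] $\beta_f(\bar x)\ne0$.
\item[\rm(ii)] For some $c,\varepsilon>0$, every $g\in\Gamma_0(\R^m)$ with $\bar x\in S_g$ that satisfies \eqref{eq:pert} at $\bar x$ has $\tau_{\min}(g,\bar x)\le c$.
\item[\rm(iii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(f+\varepsilon\langle u,\cdot-\bar x\rangle,\bar x)\le c$ whenever $\|u\|\le1$.
\end{itemize}
\end{theo}

\begin{proof}
(i)\,$\Rightarrow$\,(ii): Take $\varepsilon>0$ with $2\varepsilon<|\beta_f(\bar x)|$. Then $|\beta_g(\bar x)|>\varepsilon$ by \eqref{eq:comp}, and Proposition \ref{pr:loc} gives (ii) with $c=1/\varepsilon$.

(ii)\,$\Rightarrow$\,(iii): The functions in (iii) are among those in (ii).

(iii)\,$\Rightarrow$\,(i): Fix $\delta>0$ with $3\delta\le\varepsilon$ and $8\delta c<1$. If $\beta_f(\bar x)=0$, then $f\ge0$ by \eqref{eq:beta}, and $f'(\bar x,h)<\delta$ for some unit vector $h$. So \eqref{eq:flat} holds at $y=\bar x+rh$ for all small $r>0$. The function $g$ of Lemma \ref{lem:tilt} does not depend on $r$, whence $\tau_{\min}(g,\bar x)\ge1/(8\delta)>c$. This contradicts (iii) for $u=3\delta h/\varepsilon$.
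\end{proof}

\subsection{Stability of Global Error Bounds}

We come to the main theorem. Conditions (i)--(iii) are those of \cite{WTY}. Condition (iv) restates (i) without sequences. It is adapted from a claim inside the proof in \cite{WTY}, and a dual quantity of the same type appears in \cite[Section 3]{KLT}.

\begin{theo}[{\cite[Theorem 10]{WTY}}]\label{th:glob}
For $f\in\Gamma_0(\R^m)$ with $\bdry(S_f)\subseteq f^{-1}(0)$, the conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] For some $\tau>0$, one has
\begin{equation}\label{eq:bd}
\inf\{|\beta_f(\bar x)|:\bar x\in\bdry(S_f)\}>\tau,
\end{equation}
and all sequences $\{z_k\}\subseteq S_f\setminus\bdry(S_f)$ and $\{x_k\}\subseteq\bdry(S_f)$ satisfy
\begin{equation}\label{eq:qc}\tag{QC}
\frac{f(z_k)-f(x_k)}{\|z_k-x_k\|}\to0\quad\Longrightarrow\quad\liminf_{k\to\infty}|\beta_f(z_k)|>\tau.
\end{equation}
\item[\rm(ii)] For some $c,\varepsilon>0$, every $g\in\Gamma_0(\R^m)$ with $\bdry(S_f)\cap g^{-1}(0)\ne\emptyset$ and $\Lip(f-g)<\varepsilon$ has $\tau_{\min}(g)\le c$.
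\item[\rm(iii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(f+\varepsilon\langle u,\cdot-\bar x\rangle)\le c$ whenever $\bar x\in\bdry(S_f)$ and $\|u\|\le1$.
\item[\rm(iv)] For some $\delta>0$, one has $|\beta_f(z)|\ge\delta$ whenever $z\in S_f$, $\bar x\in\bdry(S_f)$ and $f(z)\ge-\delta\|z-\bar x\|$.
\end{itemize}
\end{theo}

\begin{proof}
(i)\,$\Rightarrow$\,(iv): If (iv) fails for every $\delta=1/k$, there are $z_k\in S_f$ and $x_k\in\bdry(S_f)$ with $-\|z_k-x_k\|/k\le f(z_k)\le0=f(x_k)$ and $|\beta_f(z_k)|<1/k$. By \eqref{eq:bd}, $z_k\notin\bdry(S_f)$ for large $k$, and so \eqref{eq:qc} is violated.

(iv)\,$\Rightarrow$\,(i): The choice $z=\bar x$ shows that $|\beta_f|\ge\delta$ on $\bdry(S_f)$. If the quotient in \eqref{eq:qc} tends to $0$, then (iv) applies to $(z_k,x_k)$ for large $k$. Thus (i) holds with $\tau=\delta/2$.

(iv)\,$\Rightarrow$\,(ii): Put $\varepsilon:=\delta/2$. Let $g$ be as in (ii) and take $\bar x\in\bdry(S_f)\cap g^{-1}(0)$. The Lipschitz bound and \eqref{eq:comp} give, for all $z\in\dom(g)=\dom(f)$,
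\begin{equation}\label{eq:two}
g(z)\le f(z)+\varepsilon\|z-\bar x\|\quad\text{and}\quad|\beta_g(z)|\ge|\beta_f(z)|-\varepsilon.
\end{equation}
The error bound for $g$ needs checking only at points $x$ with $0<g(x)<+\infty$. Let $p$ be the projection of such a point onto $S_g$. Then $g(p)=0$ by Lemma \ref{lem:proj}, so $f(p)$ is finite and $f(p)\ge-\delta\|p-\bar x\|$. If $f(p)\le0$, then $|\beta_f(p)|\ge\delta$ by (iv). If $f(p)>0$, then $|\beta_f(p)|\ge|\beta_f(q)|\ge\delta$ by Lemma \ref{lem:proj}, where $q\in\bdry(S_f)$ is the projection of $p$ onto $S_f$. In both cases, Lemma \ref{lem:proj} and \eqref{eq:two} yield
\[
\frac{g(x)}{d(x,S_g)}\ge|\beta_g(p)|\ge|\beta_f(p)|-\varepsilon\ge\frac\delta2 .
\]
Hence $\tau_{\min}(g)\le2/\delta$.

(ii)\,$\Rightarrow$\,(iii): Keep $c$ and halve $\varepsilon$.

(iii)\,$\Rightarrow$\,(iv): Fix $\delta>0$ with $3\delta\le\varepsilon$ and $8\delta c<1$, and suppose that a pair $(z,\bar x)$ violates (iv) for this $\delta$. Then $|\beta_f(z)|<\delta$, and \eqref{eq:beta} gives
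\[
f(w)\ge f(z)-\delta\|w-z\|\ge-\delta(\|z-\bar x\|+\|w-z\|)\quad\text{for all } w\in\R^m.
\]
If $z\ne\bar x$, put $y:=z$. If $z=\bar x$, use $\beta_f(\bar x)<\delta$ to choose $y\ne\bar x$ with $f(y)<\delta\|y-\bar x\|$. In either case \eqref{eq:flat} holds with $r:=\|y-\bar x\|$, in the second case because $\|w-\bar x\|\le r+\|w-y\|$. With $h:=(y-\bar x)/r$, the function $g$ of Lemma \ref{lem:tilt} has $\tau_{\min}(g)\ge1/(8\delta)>c$. This contradicts (iii) for $u=3\delta h/\varepsilon$.
\end{proof}

\begin{rema}
(a) The intermediate result \cite[Theorem 7]{WTY} follows as well. Its necessity half is part of (ii)\,$\Rightarrow$\,(i) above. Its sufficiency half says that, for $S_f\ne\emptyset$, condition \eqref{eq:bd} alone gives a uniform bound on $\tau_{\min}(g)$ when $S_f\subseteq S_g$ and $\Lip(f-g)$ is small. Indeed, in that situation the point $p\in\bdry(S_g)$ in the proof of (iv)\,$\Rightarrow$\,(ii) is not interior to $S_f$. So $|\beta_f(p)|>\tau$ by \eqref{eq:bd} and Lemma \ref{lem:proj}, and $\tau_{\min}(g)\le1/(\tau-\varepsilon)$ whenever $\Lip(f-g)<\varepsilon<\tau$.

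(b) Sections 2 and 3 use only the inner product and the existence of projections. They remain valid word for word in any nonzero real Hilbert space. We make no claim about the general Banach space results of \cite{WTY2,WTY3}.
\end{rema}

\section{Stability of Error Bounds for Semi-infinite Convex Constraint Systems}

We now pass to infinitely many constraints. Let $I$ be a nonempty compact Hausdorff space. By a \emph{system} we mean a continuous function $F:I\times\R^m\to\R$ such that each $f_i:=F(i,\cdot)$ is convex. It represents the constraints $f_i(x)\le0$, $i\in I$. Put
\[
f(x):=\max_{i\in I}f_i(x),\qquad I_f(x):=\{i\in I:f_i(x)=f(x)\}.
\]
The moduli $\tau_{\min}(F)$ and $\tau_{\min}(F,\bar x)$ are by definition those of $f$. Being finite and convex, $f$ is continuous, so $\bdry(S_f)\subseteq f^{-1}(0)$. For a second system $G$ we use $g_i$, $g$ and $I_g$ in the same way.

The following formula is classical (see \cite{IT} and \cite[Proposition 12]{WTY}). We include the standard compactness argument, which avoids subdifferentials.

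\begin{prop}\label{pr:max}
For all $x,h\in\R^m$, one has $f'(x,h)=\max_{i\in I_f(x)}f_i'(x,h)$.
\end{prop}

\begin{proof}
Put $\alpha:=f'(x,h)\in\R$. Clearly $f_i'(x,h)\le\alpha$ for all $i\in I_f(x)$. Suppose that all these inequalities are strict. Then the open sets
\[
U_t:=\{i\in I:f_i(x+th)<f(x)+t\alpha\},\qquad t>0,
\]
cover $I_f(x)$, and they cover the other indices because each $f_i$ is continuous. They grow as $t$ decreases, since $f_i$ is convex and $f_i(x)\le f(x)$. By compactness, $U_t=I$ for some $t$. Then $f(x+th)<f(x)+t\alpha$, which contradicts $\alpha=f'(x,h)$.
\end{proof}

Say that $G$ is \emph{compatible with $F$ at $x$} if the index conditions of \cite{WTY} hold:
\[
\beta_f(x)<0\ \Rightarrow\ I_g(x)\subseteq I_f(x),\qquad
\beta_f(x)>0\ \Rightarrow\ I_f(x)\subseteq I_g(x).
\]

\begin{lemm}\label{lem:sys}
Let $G$ be compatible with $F$ at $x$, let $\varepsilon>0$, and suppose that $(f_i,g_i)$ satisfies \eqref{eq:pert} at $x$ for each $i\in I_f(x)\cap I_g(x)$. Then $|\beta_g(x)|\ge|\beta_f(x)|-\varepsilon$.
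\end{lemm}

\begin{proof}
Let $\|h\|=1$. For $i\in I_f(x)\cap I_g(x)$ we have $|g_i'(x,h)-f_i'(x,h)|\le\varepsilon$. By Proposition \ref{pr:max}, $g'(x,h)\le f'(x,h)+\varepsilon$ if $\beta_f(x)<0$, and $g'(x,h)\ge f'(x,h)-\varepsilon$ if $\beta_f(x)>0$. Now take the infimum over $h$. The case $\beta_f(x)=0$ is trivial.
\end{proof}

Write $F_{v,\bar x}(i,x):=f_i(x)+\langle v,x-\bar x\rangle$. This system has the same active indices as $F$, so it is compatible with $F$ at every point. Its maximum function is $f+\langle v,\cdot-\bar x\rangle$.

\begin{theo}[{\cite[Theorem 13]{WTY}}]\label{th:sloc}
For a system $F$ and a point $\bar x$ with $f(\bar x)=0$, the conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] $\beta_f(\bar x)\ne0$.
\item[\rm(ii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(G,\bar x)\le c$ for every system $G$ such that $g(\bar x)=0$, $G$ is compatible with $F$ at $\bar x$, and $(f_i,g_i)$ satisfies \eqref{eq:pert} at $\bar x$ for each $i\in I_f(\bar x)\cap I_g(\bar x)$.
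\item[\rm(iii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(F_{\varepsilon u,\bar x},\bar x)\le c$ whenever $\|u\|\le1$.
\end{itemize}
\end{theo}

\begin{proof}
Assume (i) and take $\varepsilon>0$ with $2\varepsilon<|\beta_f(\bar x)|$. Lemma \ref{lem:sys} and Proposition \ref{pr:loc} give (ii) with $c=1/\varepsilon$. The systems in (iii) are among those in (ii), and (iii) implies (i) by Theorem \ref{th:loc}.
\end{proof}

\begin{theo}[{\cite[Theorem 15]{WTY}}]\label{th:sglob}
For a system $F$, the conditions below are equivalent.
\begin{itemize}
\item[\rm(i)] For some $\tau>0$, the function $f$ satisfies \eqref{eq:bd} and \eqref{eq:qc}.
\item[\rm(ii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(G)\le c$ for every system $G$ such that $G(\cdot,\bar x)=F(\cdot,\bar x)$ for some $\bar x\in\bdry(S_f)$, $G$ is compatible with $F$ at every point, and $\sup_{i\in I}\Lip(f_i-g_i)<\varepsilon$.
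\item[\rm(iii)] For some $c,\varepsilon>0$, one has $\tau_{\min}(F_{\varepsilon u,\bar x})\le c$ whenever $\bar x\in\bdry(S_f)$ and $\|u\|\le1$.
\end{itemize}
\end{theo}

\begin{proof}
Assume (i), take $\delta$ from Theorem \ref{th:glob}(iv), and put $\varepsilon:=\delta/2$. For $G$ and $\bar x$ as in (ii), we have $g(\bar x)=0$ and $g_i\le f_i+\varepsilon\|\cdot-\bar x\|$ for all $i$. Taking maxima gives the first inequality in \eqref{eq:two}, and Lemma \ref{lem:sys} gives the second. The proof of (iv)\,$\Rightarrow$\,(ii) in Theorem \ref{th:glob} now applies unchanged from \eqref{eq:two} on, and yields $\tau_{\min}(G)\le2/\delta$. Next, (ii) implies (iii) after halving $\varepsilon$, and (iii) implies (i) by Theorem \ref{th:glob}.
\end{proof}

\section{Conclusions}

We have reproved the four stability characterizations of \cite{WTY} under their original hypotheses. Once $\beta_f$ is read as an infimum of slopes of chords, sufficiency comes from the projection inequality (Lemma \ref{lem:proj}) and necessity from a direct distance estimate (Lemma \ref{lem:tilt}). The proof of the main theorem also relates the constants explicitly. Condition (iv) with constant $\delta$ gives (ii) with $\varepsilon=\delta/2$ and $c=2/\delta$. Conversely, (iii) with constants $c$ and $\varepsilon$ gives (iv) for every positive $\delta<\min\{\varepsilon/3,1/(8c)\}$.

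\begin{thebibliography}{99}

\bibitem{AC1} D.~Az\'e and J.-N.~Corvellec, On the sensitivity analysis of Hoffman constants for systems of linear inequalities, \emph{SIAM J. Optim.} 12 (2002), 913--927.

\bibitem{AC2} D.~Az\'e and J.-N.~Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces, \emph{ESAIM Control Optim. Calc. Var.} 10 (2004), 409--425.

\bibitem{D} S.~Deng, Perturbation analysis of a condition number for convex inequality systems and global error bounds for analytic systems, \emph{Math. Program.} 83 (1998), 263--276.

\bibitem{H} A.~J.~Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Natl. Bur. Standards} 49 (1952), 263--265.

\bibitem{IT} A.~D.~Ioffe and V.~M.~Tikhomirov, \emph{Theory of Extremal Problems}, North-Holland, 1979.

\bibitem{KLT} A.~Y.~Kruger, M.~A.~L\'opez and M.~Th\'era, Perturbation of error bounds, \emph{Math. Program.} 168 (2018), 533--554; arXiv:1512.04742.

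\bibitem{KNT} A.~Y.~Kruger, H.~V.~Ngai and M.~Th\'era, Stability of error bounds for convex constraint systems in Banach spaces, \emph{SIAM J. Optim.} 20 (2010), 3280--3296.

\bibitem{LP} A.~S.~Lewis and J.-S.~Pang, Error bounds for convex inequality systems, in \emph{Generalized Convexity, Generalized Monotonicity: Recent Results}, Kluwer, 1998, 75--110.

\bibitem{LT} Z.-Q.~Luo and P.~Tseng, Perturbation analysis of a condition number for linear systems, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 636--660.

\bibitem{M} O.~L.~Mangasarian, Error bounds for nondifferentiable convex inequalities under a strong Slater constraint qualification, \emph{Math. Program.} 83 (1998), 187--194.

\bibitem{NKT} H.~V.~Ngai, A.~Y.~Kruger and M.~Th\'era, Stability of error bounds for semi-infinite convex constraint systems, \emph{SIAM J. Optim.} 20 (2010), 2080--2096.

\bibitem{Rob} S.~M.~Robinson, An application of error bounds for convex programming in a linear space, \emph{SIAM J. Control} 13 (1975), 271--273.

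\bibitem{Roc} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{WTY} Z.~Wei, M.~Th\'era and J.-C.~Yao, Characterizations of stability of error bounds for convex inequality constraint systems, \emph{Open J. Math. Optim.} 3 (2022), article no.~2; arXiv:2110.11818.

\bibitem{WTY2} Z.~Wei, M.~Th\'era and J.-C.~Yao, Primal characterizations of stability of error bounds for semi-infinite convex constraint systems in Banach spaces, arXiv:2302.02279 (2023).

\bibitem{WTY3} Z.~Wei, M.~Th\'era and J.-C.~Yao, Perturbation analysis of error bounds for convex functions on Banach spaces, arXiv:2410.03687 (2024).

\end{thebibliography}

\end{document}
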